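# Best-of-Both-Worlds CVaR-Regret Bounds for Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing bounds on the conditional value-at-risk (CVaR) of the regret use one algorithm for stochastic bandits and another for non-stochastic bandits. We consider a risk-averse player who does not know which of the two it faces. For every level $1-\alpha$, we give an algorithm whose CVaR-regret is $O(\sqrt{KT\log(KT/\alpha)})$ against oblivious adversaries and $O(\log(e/\alpha)\log T)$ on stochastic instances with a unique best arm. Earlier guarantees only yield $\log^2T$ when $\alpha<1$. The product $\log(1/\alpha)\log T$, which does not occur in stochastic bandits alone, is unavoidable. For Bernoulli arms we determine its exact coefficient as $\alpha\to0$. Finally, we characterize the law-invariant coherent risk measures that admit such a guarantee. Entropic value-at-risk is not among them.

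**Keywords:** multi-armed bandit; conditional value-at-risk; best of both worlds

## 1. Introduction

In a multi-armed bandit (MAB), a player repeatedly chooses one of $K$ arms and observes only the gain of that arm. Its regret after $T$ rounds is random, and a player who gets one run may care mostly about the bad outcomes. Tan and Weng (2022) therefore proposed the CVaR-regret, the average regret over the worst $\alpha$-fraction of runs. They bounded it for UCB in stochastic bandits and for Exp3-IX in non-stochastic bandits. In their bound for UCB, the factor in front of $\log T$ does not depend on $\alpha$.

A cautious player, however, has little reason to trust the stochastic model. We ask whether one algorithm can control the CVaR-regret in both settings, and whether the leading factor then remains free of $\alpha$.

To see the difficulty, suppose that an arm is poor until round $s$ and excellent afterwards. A player with logarithmic stochastic regret rarely checks it, so it sometimes notices the change very late. These runs have a regret far above $\sqrt T$, and they count in the CVaR. They can only be offset by runs with negative regret, and the offset must take place *within the worst $\alpha$-fraction*. The player must therefore beat the best arm with probability above $1-\alpha$.

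We show that this can be arranged, and we find its cost. Let $\mathrm{kl}$ be the Bernoulli relative entropy. For $0<\theta<x<1$, define

$$\Lambda(\theta,x)=\min_{x<q<1}\frac{\mathrm{kl}(\theta,q)}{q-x},\qquad J(\theta,x)=\int_\theta^x\Lambda(\theta,z)\,\mathrm dz .$$

Consider Bernoulli arms with means $\mu_k$, best mean $\mu_*$ and gaps $\Delta_k$. Among algorithms with non-stochastic CVaR-regret $T^{1/2+o(1)}$, the best stochastic CVaR-regret is, as $T\to\infty$ and then $\alpha\to0$,

$$\Big(\frac12+o(1)\Big)\,\mathcal C(\boldsymbol\nu)\log\frac1\alpha\,\log T,\qquad\text{where}\quad \mathcal C(\boldsymbol\nu)=\sum_{k:\Delta_k>0}\frac{\Delta_k}{J(\mu_k,\mu_*)} .$$

Best-of-both-worlds bandits were introduced by Bubeck and Slivkins (2012). Their high-probability bounds, like those of Lee et al. (2021), imply CVaR bounds, but with a stochastic term of order $\log^2T$. Auer and Chiang (2016) and Zimmert and Seldin (2021) reach $\log T$ with guarantees in expectation, which is the case $\alpha=1$. Auer and Chiang also show that $\log^2T$ is necessary for polynomially small failure probabilities and for adaptive adversaries. We know of no earlier logarithmic bound for any $\alpha<1$.

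Our test-and-switch design comes from Bubeck and Slivkins. From Auer and Chiang we take three ideas: sampling a suspicious arm faster, offsetting late detections by negative regret, and hiding a change in a rarely sampled period. Negative regret against oblivious adversaries is also used by Qian and Wei (2026). What CVaR requires in addition is a negative regret of *deterministic* size, earned with high probability, that outweighs the whole upper tail.

Section 2 gives the background and states the problem. Section 3 contains the algorithm, the bounds and their proofs. Section 4 works out examples, and Section 5 concludes.

## 2. Background and Problem Formulation

There are $K\ge2$ arms and the horizon $T$ is known. In round $t$ the player pulls an arm $a_t$, possibly at random, and observes the gain $g_{t,a_t}\in[0,1]$.

### 2.1. Stochastic MAB

The gains $g_{t,k}$ are independent, with law $\nu_k$ and mean $\mu_k\in(0,1)$. We assume that the best arm is unique. Let $\Delta_k=\mu_*-\mu_k$, let $\Delta$ be the smallest positive gap, and let $N_k(T)$ be the number of pulls of arm $k$. The pseudo-regret is $\overline R_T=\sum_k\Delta_kN_k(T)$.

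### 2.2. Non-stochastic MAB

A table $\boldsymbol g\in[0,1]^{T\times K}$ is fixed before the game. If $*$ is an arm with the largest total gain, the regret is $R_T=\sum_{t\le T}(g_{t,*}-g_{t,a_t})$. It may be negative.

We use the following case of Theorem 5 of Tan and Weng (2022); see also Neu (2015). Let $F$ be the regret of Exp3-SIX against the best sequence of arms with at most one switch. When tuned for level $1-\delta$, it satisfies, on every table,

$$\mathrm{CVaR}_{1-\delta}(F)\le2\sqrt{KT\log(eKT)}+\sqrt{2KT\log\tfrac1\delta}+\tfrac12\sqrt{2\log(eKT)\log\tfrac1\delta}+\tfrac12\log\tfrac1\delta. \tag{1}$$

Padding the table with zeros shows that (1) also holds if the algorithm is stopped after a fixed smaller number of rounds.

### 2.3. Risk Measures

For $\alpha\in(0,1]$, CVaR and entropic value-at-risk (Ahmadi-Javid, 2012) are

$$\mathrm{CVaR}_{1-\alpha}(X)=\inf_{v}\Big\{v+\frac{\mathbb E(X-v)^+}{\alpha}\Big\},\qquad \mathrm{EVaR}_{1-\alpha}(X)=\inf_{\lambda>0}\frac1\lambda\log\frac{\mathbb Ee^{\lambda X}}\alpha .$$

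Recall that $\mathrm{CVaR}_{1-\alpha}(X)\le b$ implies $\mathbb P\{X>b\}\le\alpha$.

By a *risk measure* $\rho$ we mean a law-invariant coherent one on the bounded variables of an atomless space. It is monotone, translation invariant, positively homogeneous and sub-additive (Artzner et al., 1999). Such a $\rho$ dominates the expectation (Föllmer and Schied, 2016). Let $\psi(u)$ be its value on the indicator of an event of probability $u$. For finitely many events $E_n$ and constants $b_n\ge0$, coherence gives

$$X\le b+\sum_nb_n\mathbb I\{E_n\}\quad\Longrightarrow\quad\rho(X)\le b+\sum_nb_n\psi(\mathbb P(E_n)). \tag{2}$$

For CVaR, $\psi(u)=\min\{1,u/\alpha\}$.

### 2.4. Problem Statement

Let $\beta\in[1/2,1)$. A family of policies, one for each horizon, is *$(\rho,\beta)$-robust* if $\sup_{\boldsymbol g}\rho(R_T)\le T^{\beta+o(1)}$. We study the best leading factor that robustness allows:

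$$A_\beta(\rho,\boldsymbol\nu)=\inf_{(\rho,\beta)\text{-robust families}}\ \limsup_{T\to\infty}\frac{\rho(\overline R_T)}{\log T}.$$

Our upper bounds use policies that do not know $\boldsymbol\nu$. Our lower bounds hold even for policies tailored to $\boldsymbol\nu$, and even with $\mathbb E[\overline R_T]$ in the numerator.

## 3. Main Results

We first record a dual description of $J$. Fix $\theta\in(0,1)$. For $y\ge0$, let $q(y)\in[\theta,1)$ solve $y=(q-\theta)/(q(1-q))$, and set

$$\varphi(y)=y(q(y)-\theta)-\mathrm{kl}(\theta,q(y)),\qquad\eta(y)=\log\frac{q(y)(1-\theta)}{\theta(1-q(y))},\qquad G=\frac1{4\theta(1-\theta)} .$$

**Lemma 1** *The functions $q$, $\eta$ and $y\mapsto\varphi(y)/y$ are increasing, and $\eta$ is $G$-Lipschitz with $\eta(0)=0$. The functions $\Lambda$ and $J$ are positive and continuous. With $\lambda=\Lambda(\theta,x)$,*

$$\int_0^1q(\lambda u)\,\mathrm du=x,\qquad J(\theta,x)=\lambda(x-\theta)-\int_0^\lambda\frac{\varphi(y)}y\,\mathrm dy=\int_0^1\mathrm{kl}(\theta,q(\lambda u))\frac{\mathrm du}u. \tag{3}$$

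*Moreover, every random variable $X\in[0,1]$ with mean $u$ satisfies*

$$\mathbb E\exp\big(y(u-\theta)-\eta(y)(X-\theta)-\varphi(y)\big)\le1. \tag{4}$$

**Proof** The point $q(y)$ maximizes the strictly concave function $q\mapsto y(q-\theta)-\mathrm{kl}(\theta,q)$. It increases from $\theta$ to $1$, and $\varphi'=q-\theta$. Hence

$$\frac{\varphi(y)}y=\int_0^1(q(yu)-\theta)\,\mathrm du$$

increases strictly from $0$ to $1-\theta$ and is jointly continuous in $(\theta,y)$.

The equation $\varphi(\lambda)=\lambda(x-\theta)$ thus has a unique positive solution, which is continuous in $(\theta,x)$. The equation reads $\max_q\{\lambda(q-x)-\mathrm{kl}(\theta,q)\}=0$, so the solution is $\Lambda(\theta,x)$. This proves the first identity in (3).

The expression $\lambda(x-\theta)-\int_0^\lambda\varphi(y)\,\mathrm dy/y$ vanishes as $x\downarrow\theta$ and has derivative $\lambda$ in $x$. It therefore equals $J$, which is continuous. The last identity follows from $\mathrm{kl}(\theta,q(y))=y\varphi'(y)-\varphi(y)$.

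Differentiation gives $\eta'=q(1-q)/\big((q-\theta)^2+\theta(1-\theta)\big)\in(0,G]$. By convexity of the exponential, the logarithm of the left side of (4) is at most

$$y(u-\theta)+\eta\theta+\log(1-u+ue^{-\eta})-\varphi(y).$$

This is concave in $u$. Its value and its derivative vanish at $u=q$, because $1-e^{-\eta}=\frac{q-\theta}{q(1-\theta)}$ and $1-q+qe^{-\eta}=\frac{1-q}{1-\theta}$. ■

Our algorithm takes $\alpha\in(0,1]$, $\delta\in(0,\alpha/T]$, $\varepsilon\in(0,1/10]$ and a budget $B$. The budget is a multiple of $K$ with

$$\sqrt{KTL}\le B<T,\qquad\text{where }L=\log(eK/\delta).$$

These conditions imply $L\le B/2$ and $B\ge4$. For CVaR one takes $\delta=\alpha/T$. We write $\hat\mu_{k,n}$ for the average of the first $n$ observations of arm $k$, and $w_n=\sqrt{L/n}$.

> **Algorithm 1: Commit-and-Monitor**
>
> **Input:** $\alpha,\delta,\varepsilon,B$
>
> **Phase 1.** For $n=1,\dots,B/K$:
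> - Pull each arm once.
> - If some arm $j$ has $\hat\mu_{j,n}-\hat\mu_{k,n}\ge w_n/\varepsilon$ for all $k\ne j$, set $w=w_n$, $m=\hat\mu_{j,n}-2w$ and $\theta_k=\hat\mu_{k,n}+2w$. Then pull $j$ until round $B$ and go to Phase 2.
>
> If the test never succeeds, set $\sigma=B$ and go to Phase 3.
>
> **Phase 2.** Set $V_B=0$ and start Algorithm 2 for each $k\ne j$. For $t=B+1,B+2,\dots$:
> - Pull the arm whose monitor probes in round $t$. If there is none, pull $j$.
> - $V_t\leftarrow(V_{t-1}+m-g_{t,a_t})^+$.
> - If $t=T$, or $V_t>B-1$, or $t=\sigma_k$ for some $k$, set $\sigma=t$ and go to Phase 3.
>
> **Phase 3.** Run Exp3-SIX, tuned as in (1), in rounds $\sigma+1,\dots,T$.

The monitor of arm $k$ uses the following parameters. We omit the index $k$ when the arm is clear.

$$d=m-\theta,\quad x=\theta+(1-2\varepsilon)d,\quad\lambda=\Lambda(\theta,x),\quad\kappa=\frac{\varepsilon w}G,\quad c=\frac{\log(1/p)+\lambda(2+G/\kappa)}{J(\theta,x)},$$

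where $p=\alpha e^{-1/\varepsilon}$. The test of Phase 1 ensures

$$\theta\ge2w,\qquad d\ge6w,\qquad m\le1-2w, \tag{5}$$

so the parameters are well defined. Also $\kappa\le\varepsilon w\le1$ and $G\kappa\le\varepsilon d$.

> **Algorithm 2: Monitor of arm $k$**
>
> **Initialization:** $t_0=B$, $W_0=0$
>
> For $n=1,\dots,B/K$:
> - $z_n\leftarrow t_{n-1}e^{-\kappa W_{n-1}}/c$ and $t_n\leftarrow t_{n-1}+K\lceil z_n/K\rceil$.
> - Probe arm $k$ in one uniformly random round of the block $(t_{n-1},t_n]$, and call the gain $X_n$.
> - $W_n\leftarrow(W_{n-1}+X_n-\theta)^+$.
>
> Raise an alarm at time $\sigma_k=t_{B/K}$.

Here $W_n$ is the CUSUM statistic of Page (1954). High gains shorten the blocks, and the alarm comes when the monitor runs out of probes.

Collisions between probes are avoided as follows. Divide time into frames of $K$ rounds, and assign the rounds of each frame to the arms by an independent uniform permutation. A monitor picks a uniform frame of its block and probes in its own round of that frame. Given that monitor's past, the probe is then uniform in the block.

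In the analysis, we extend the table beyond $T$ and let every monitor run on it until its own alarm, even after Phase 2 has ended.

We prove the upper bounds for every risk measure that satisfies

$$\psi(p^n)\le(\varepsilon^2/50)^n\ \text{ for all }n\ge1,\qquad T\psi(\delta)\le3. \tag{6}$$

This includes $\mathrm{CVaR}_{1-\alpha}$, since $e^{-1/\varepsilon}\le\varepsilon^2/50$ for $\varepsilon\le1/10$.

### 3.1. Stochastic Bandits

**Theorem 2** *Let $\rho$ be $\mathrm{CVaR}_{1-\alpha}$, or any risk measure satisfying (6). For Algorithm 1,*

$$\rho(\overline R_T)\le\mathcal C_\varepsilon(\boldsymbol\nu)\log\frac1\alpha\,\log\frac TB+CL,$$

*where $C$ depends only on $(K,\Delta,\varepsilon)$, and $\mathcal C_\varepsilon(\boldsymbol\nu)$ is finite and tends to $\mathcal C(\boldsymbol\nu)$ as $\varepsilon\to0$.*

**Proof** Constants in this proof depend only on $(K,\Delta,\varepsilon)$. Since $\overline R_T\le T$, we may assume that $T/L$ exceeds any given constant. We have $B/L\ge\sqrt{T/L}$ and $T/B\le B/L$. So we may also assume that $B$ exceeds any given constant multiple of $L(1+\log(T/B))$.

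**Step I: bounding the cost of Phase 1**

By Hoeffding's inequality, $|\hat\mu_{k,n}-\mu_k|\le w_n$ throughout Phase 1, except with probability $2Te^{-2L}\le\delta$. We work on this event.

If $w_n\le\varepsilon\Delta/2$, the best arm leads by at least $(1-\varepsilon)\Delta\ge w_n/\varepsilon$. The test therefore succeeds at some $n\le\lceil4L/(\varepsilon\Delta)^2\rceil\le B/K$.

At that time $j$ leads by at least $10w$, so $j$ is the best arm and Phase 1 costs $O(L)$. The lead is at most $\Delta+2w$, which gives $w\le2\varepsilon\Delta$. Since $w_1>1$, we have $n\ge2$ and $w_{n-1}>\varepsilon\Delta/2$. Altogether,

$$\varepsilon\Delta/3\le w\le2\varepsilon\Delta,\qquad\theta_k-\mu_k\in[w,3w],\qquad\mu_*-m\in[w,3w]. \tag{7}$$

By (5) and (7), the pair $(\theta_k,x_k)$ lies in a compact subset of $\{0<\theta<x<1\}$ that depends only on $\varepsilon$ and $\Delta$. Let $J_{k,\varepsilon}>0$ be the infimum of $J(\theta_k,x_k)$ under (5) and (7). Then

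$$c_k\le\frac{\log(1/\alpha)}{J_{k,\varepsilon}}+O(1),\qquad\frac1{\kappa_k}=O(1).$$

By continuity, $J_{k,\varepsilon}\to J(\mu_k,\mu_*)$ as $\varepsilon\to0$.

**Step II: bounding the number of probes**

Given Phase 1, the observations $X_i$ of the monitor of arm $k$ are i.i.d. with mean $\mu_k$. Let $f_i=e^{-\kappa W_{i-1}}$ and $\Psi(v)=\int_0^{v^+}(1-e^{-\kappa u})\,\mathrm du$. Since $\Psi'$ is $\kappa$-Lipschitz,

$$\Psi(W_i)\le\Psi(W_{i-1})+(1-f_i)(X_i-\theta)+\kappa/2 .$$

Summing, and using $\Psi\ge0$ and $\theta-\mu_k\ge w$, we get

$$w\sum_{i\le n}(1-f_i)\le\sum_{i\le n}(1-f_i)(X_i-\mu_k)+\frac{\kappa n}2 .$$

By the Azuma–Hoeffding inequality, the right side is at most $\kappa n\le\varepsilon wn$, except with probability $e^{-\kappa^2n/2}$. When this bound holds,

$$\log\frac{t_n}B\ge\sum_{i\le n}\log\Big(1+\frac{f_i}c\Big)\ge\sum_{i\le n}\frac{f_i}{c+1}\ge\frac{(1-\varepsilon)n}{c+1}.$$

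We apply this with

$$n=n_k=\Big\lceil\frac{c_k+1}{1-\varepsilon}\log\frac TB+\frac{2L}{\kappa_k^2}\Big\rceil\le\frac B{4K}.$$

Except with probability $Ke^{-L}\le\delta$, every monitor has $t_{n_k}\ge T$. It then makes at most $n_k$ probes during the game, and $\sigma_k\ge T$.

**Step III: summing**

For an interval of $n$ rounds after round $B$, Hoeffding's inequality and (7) give

$$\mathbb P\Big\{\sum_t(m-g_{t,j})\ge B/4\Big\}\le e^{-2(wn+B/4)^2/n}\le e^{-2wB}.$$

Except with probability $T^2e^{-2wB}\le\delta$, this happens on no interval. There are at most $B/4$ probes in total, so $V_t\le B/2$ throughout and $\sigma=T$.

Thus $\overline R_T\le O(L)+\sum_{k\ne j}\Delta_kn_k$ outside three events of probability at most $\delta$ each. By (2) and (6), these events add at most $9$. The theorem follows with $\mathcal C_\varepsilon(\boldsymbol\nu)=(1-\varepsilon)^{-1}\sum_{k\ne j}\Delta_k/J_{k,\varepsilon}$. ■

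### 3.2. Non-stochastic Bandits

Fix a table and a successful outcome of Phase 1. The estimates may now be arbitrarily wrong. For $k\ne j$ and $B\le s\le t\le T$, let

$$Z_k(s,t)=\sum_{s<r\le t}(g_{r,k}-\theta_k).$$

We call the interval $(s,t]$ *dangerous* for arm $k$ if $Z_k(s,t)\ge(1-\varepsilon)d_kt+B$.

**Lemma 3** *If $(s,t]$ is dangerous for arm $k$, then, given Phase 1, $\mathbb P\{\sigma_k>t\}\le p\,\mathbb P\{\sigma_k>s\}$.*

**Proof** Call block $n\le B/K$ *inner* if $s\le t_{n-1}$ and $t_n\le t$. All sums below run over the inner blocks. Let $u_n$ be the average gain of arm $k$ in block $n$, and put

$$Y_n=\frac{\lambda t_{n-1}}t,\qquad y_n=Y_ne^{-\kappa W_{n-1}}=\frac{\lambda cz_n}t,$$

$$M=\sum_n\big[y_n(u_n-\theta)-\eta(y_n)(X_n-\theta)-\varphi(y_n)\big].$$

Block $n$ is determined by $X_1,\dots,X_{n-1}$, and $X_n$ has conditional mean $u_n$. So (4) gives $\mathbb Ee^M\le1$. On $\{\sigma_k\le s\}$ there is no inner block and $M=0$. Therefore

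$$\mathbb E\big[e^M\mathbb I\{\sigma_k>s\}\big]\le\mathbb P\{\sigma_k>s\}.$$

It suffices to show that $M\ge\log(1/p)$ on the event $\{\sigma_k>t\}$, which we now assume.

**Step I: bounding the drift and the compensator**

At most two blocks meet $(s,t]$ without being inner, and each has $z_n\le t/c$. Rounding lengthens each of the $B/K$ blocks by at most $K$. Hence $\sum_nz_n(u_n-\theta)\ge Z_k(s,t)-2t/c-B$, and

$$\sum_ny_n(u_n-\theta)\ge\lambda c(1-\varepsilon)d-2\lambda .$$

Since $\varphi(y)/y$ is increasing and $z_n\le t_n-t_{n-1}$, we have $\varphi(y_n)\le c\int_{t_{n-1}}^{t_n}\varphi(\lambda r/t)\,\mathrm dr/r$. By (3),

$$\sum_n\varphi(y_n)\le c\int_0^\lambda\frac{\varphi(y)}y\,\mathrm dy=\lambda c(1-2\varepsilon)d-cJ(\theta,x).$$

**Step II: bounding the observations**

Let $\Phi_n(v)=\int_0^v\eta(Y_ne^{-\kappa r})\,\mathrm dr$ for $v\ge0$. Then $0\le\Phi_n\le G\lambda/\kappa$, and $\Phi_n$ increases with $n$. We have $|W_n-W_{n-1}|\le1$, and for $r$ between these two values,

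$$|\eta(Y_ne^{-\kappa r})-\eta(y_n)|\le2G\kappa y_n|r-W_{n-1}| .$$

As $X_n-\theta\le W_n-W_{n-1}$ and $\eta\ge0$, it follows that

$$\eta(y_n)(X_n-\theta)\le\Phi_n(W_n)-\Phi_n(W_{n-1})+G\kappa y_n .$$

The inner blocks are consecutive and $\sum_ny_n\le\lambda c$. Telescoping gives

$$\sum_n\eta(y_n)(X_n-\theta)\le G\lambda/\kappa+\lambda c\,\varepsilon d .$$

**Step III: summing**

The multiples of $\lambda cd$ cancel, leaving $M\ge cJ(\theta,x)-\lambda(2+G/\kappa)=\log(1/p)$. ■

The next theorem involves the largest lead that any arm builds over the best arm after round $B$:

$$H=\max_{i\in[K],\ B\le h\le T}\ \sum_{B<r\le h}(g_{r,i}-g_{r,*})\ \ge0 .$$

This number depends only on the table. We show that the player usually gains a fraction of $H$, and that its rare losses are also on the scale of $H$.

**Theorem 4** *Let $\rho$ be $\mathrm{CVaR}_{1-\alpha}$, or any risk measure satisfying (6). For Algorithm 1 and every table,*

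$$\rho(R_T)\le12B-\frac{\varepsilon H}2 .$$

*In particular, $\delta=\alpha/T$ and the smallest allowed $B$ give $\mathrm{CVaR}_{1-\alpha}(R_T)=O(\sqrt{KT\log(KT/\alpha)})$.*

**Proof** Let $(i,h)$ attain $H$, and write $S_k(s,t)=\sum_{s<r\le t}(g_{r,k}-g_{r,a_r})$. Define

$$Q=S_*(B,\sigma)-\max_{\sigma\le t\le T}\ \sum_{\sigma<r\le t}(g_{r,i}-g_{r,*})\ \le\ S_*(B,\sigma).$$

Let $F$ be the regret of Phase 3 against the best sequence with at most one switch. Such a sequence may play $i$ and then $*$, so

$$R_T\le B+Q+F. \tag{8}$$

The right side of (1) is at most $5B$. Conditioning on the first two phases gives $\mathbb P\{F>5B\}\le\delta$.

If the test of Phase 1 never succeeds, then $Q=-H$, and we declare that the events $D_k$ and $E_n$ below do not occur. Otherwise, we condition on Phase 1. Phase 2 has at most $B$ probes, and $V_t\le B$ throughout. Hence, for $B\le s\le t\le\sigma$,

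$$|S_j(s,t)|\le B,\qquad\sum_{s<r\le t}g_{r,a_r}\ge m(t-s)-B. \tag{9}$$

In particular, for $k\ne j$,

$$S_k(s,t)\le Z_k(s,t)-d_k(t-s)+B. \tag{10}$$

**Step I: securing negative regret with high probability**

For $k\ne j$, let $\tau_k$ be the smallest right endpoint of an interval that is dangerous for $k$, or $\infty$ if there is none. Since the table is fixed in advance, $\tau_k$ is deterministic given Phase 1. By Lemma 3, the event $D_k=\{\sigma>\tau_k\}$ has probability at most $p$. Put $D_j=\emptyset$.

One round adds at most $1$ to $Z_k$. So, outside $D_k$, we have $Z_k(s,t)\le(1-\varepsilon)d_kt+2B$ for $B\le s\le t\le\sigma$. Then (10) gives

$$S_k(s,t)\le d_k(s-\varepsilon t)+3B,\qquad S_k(B,t)\le4B-\varepsilon d_kt. \tag{11}$$

We claim that $Q\le5B-\varepsilon H$ outside $D_i\cup D_*$. There, $S_i(B,t)\le4B$ for all $B\le t\le\sigma$, by (9) if $i=j$ and by (11) otherwise. We distinguish three cases.

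- If $\sigma\le h$, choosing $t=h$ in the definition of $Q$ gives $Q\le S_i(B,\sigma)-H\le4B-H$.
- If $\sigma>h$ and $*=j$, then $S_*(B,h)=S_i(B,h)-H\le4B-H$. By (9), $Q\le5B-H$.
- If $\sigma>h$ and $*\ne j$, the same bound on $S_*(B,h)$, together with (11), gives both
$$Q\le7B-H+(1-\varepsilon)d_*\sigma\qquad\text{and}\qquad Q\le4B-\varepsilon d_*\sigma .$$
Averaging these with weights $\varepsilon$ and $1-\varepsilon$ gives $Q\le5B-\varepsilon H$.

**Step II: bounding the upper tail in terms of $H$**

If $*=j$, then $Q\le B$, and we take all $E_n$ empty. Suppose that $*\ne j$, and omit the index $*$ from $Z$, $d$ and $\theta$.

Let $s_0=B$. Let $s_{n+1}$ be the first $t$ for which $(s_n,t]$ is dangerous for $*$, or $\infty$ if there is none. These times are deterministic given Phase 1. Applying Lemma 3 repeatedly, the event $E_n=\{\sigma>s_n\}$ has probability at most $p^n$.

For finite $s_n$, put $U_n=Z(B,s_n)$. By the definition of $s_{n+1}$,

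$$Z(B,t)\le U_n+(1-\varepsilon)dt+2B\qquad\text{for }s_n\le t\le\min\{s_{n+1},T\}. \tag{12}$$

On the other hand, arm $*$ never trails arm $j$ by more than $H$. So (9) gives, for $B\le t\le\sigma$,

$$Z(B,t)\ge\sum_{B<r\le t}(g_{r,j}-\theta)-H\ge dt-3B-H. \tag{13}$$

If $s_{n+1}\le\sigma$, we take $t=s_{n+1}$ and use (13) to eliminate $dt$ from (12). This yields $\varepsilon U_{n+1}\le U_n+H+5B$. Since $U_0=0$, we conclude that

$$U_n\le2(H+5B)\varepsilon^{-n}\qquad\text{on }E_n .$$

Finally, if $s_n<\sigma\le s_{n+1}$, then (10) and (12) give $Q\le U_n+4B$.

**Step III: summing**

Combining (8) with Steps I and II, we have on every run

$$R_T\le11B-\varepsilon H+\varepsilon H\big(\mathbb I\{D_i\}+\mathbb I\{D_*\}\big)+2(H+5B)\sum_{n=1}^T\varepsilon^{-n}\mathbb I\{E_n\}+T\,\mathbb I\{F>5B\}.$$

All coefficients are deterministic, and the probability bounds remain valid after averaging over Phase 1. By (2) and (6),

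$$\rho(R_T)\le11B-\varepsilon H+\frac{\varepsilon^3H}{25}+\frac\varepsilon{20}(H+5B)+3\le12B-\frac{\varepsilon H}2 .\qquad■$$

### 3.3. Optimality

The following lower bound uses only a probability guarantee, which is weaker than a CVaR guarantee. We write $\log^+u=\max\{0,\log u\}$.

**Theorem 5** *Suppose that a policy satisfies $\mathbb P\{R_T>B\}\le\alpha$ on every table, for some real $B\ge\log(e/\alpha)$. Then, for every Bernoulli instance, every suboptimal arm $k$ and every $0<\zeta<(1-\mu_*)/4$,*

$$\mathbb E_{\boldsymbol\nu}[N_k(T)]\ge\frac{\big(\log\frac1\alpha-2\big)\log^+(\zeta^2T/B)}{J(\mu_k,\mu_*+4\zeta)} .$$

**Proof** We may assume $\alpha\le1/2$ and $B/\zeta^2<T$. We use Lemma 1 with $\theta=\mu_k$ and $x=\mu_*+4\zeta$.

**Step I: hiding a gradual improvement**

Fix a real $s\in[B/\zeta^2,T]$. Let $\mathbb P_s$ denote the game on the following random table. In rounds $t\le s$, the gains are independent Bernoulli variables, with mean $q(\lambda t/s)$ for arm $k$ and unchanged means for the other arms. All later gains are zero.

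By (3) and the monotonicity of $q$, the expected total gain of arm $k$ is at least $xs-1\ge(\mu_*+3\zeta)s$. Its total gain is therefore at least $(\mu_*+2\zeta)s$, except with probability $e^{-2\zeta^2s}\le\alpha$.

Let $E=\{\sum_{t\le s}g_{t,a_t}\le(\mu_*+\zeta)s\}$. Since $\zeta s>B$, averaging the assumed guarantee over tables gives $\mathbb P_s(E)\le2\alpha$. The Azuma–Hoeffding inequality gives $\mathbb P_{\boldsymbol\nu}(E)\ge1-\alpha$.

We apply the chain rule and the data-processing inequality for relative entropy to the first $\lfloor s\rfloor$ rounds, as in Garivier et al. (2019):

$$\sum_{t\le s}\mathbb P_{\boldsymbol\nu}\{a_t=k\}\,\mathrm{kl}\big(\mu_k,q(\lambda t/s)\big)\ge\mathrm{kl}\big(\mathbb P_{\boldsymbol\nu}(E),\mathbb P_s(E)\big)\ge(1-\alpha)\log\frac1{2\alpha}-\log2\ge\log\frac1\alpha-2 .$$

**Step II: summing over time scales**

Integrate this inequality against $\mathrm ds/s$ over $[B/\zeta^2,T]$. By (3), the coefficient of $\mathbb P_{\boldsymbol\nu}\{a_t=k\}$ is at most

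$$\int_t^\infty\mathrm{kl}\big(\mu_k,q(\lambda t/s)\big)\frac{\mathrm ds}s=J(\mu_k,x).$$

This does not depend on $t$, and the claim follows. ■

**Corollary 6** *For every Bernoulli instance and every $\beta\in[1/2,1)$, the factor $A_\beta(\mathrm{CVaR}_{1-\alpha},\boldsymbol\nu)$ is finite for all $\alpha\in(0,1]$, and*

$$\lim_{\alpha\to0}\frac{A_\beta(\mathrm{CVaR}_{1-\alpha},\boldsymbol\nu)}{\log(1/\alpha)}=(1-\beta)\,\mathcal C(\boldsymbol\nu).$$

**Proof** Take $\delta=\alpha/T$, and let $B$ be the least multiple of $K$ that is at least $\max\{T^\beta,\sqrt{KTL}\}$. By Theorem 4, the resulting family is robust. Theorem 2 then gives

$$A_\beta\le(1-\beta)\,\mathcal C_\varepsilon(\boldsymbol\nu)\log\tfrac1\alpha+C.$$

Conversely, every robust family satisfies the assumption of Theorem 5 with $B=T^{\beta+o(1)}$, so

$$A_\beta\ge(1-\beta)\big(\log\tfrac1\alpha-2\big)\sum_{k:\Delta_k>0}\frac{\Delta_k}{J(\mu_k,\mu_*+4\zeta)} .$$

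Divide by $\log(1/\alpha)$, let $\alpha\to0$, and then let $\varepsilon,\zeta\to0$. ■

Theorem 5 has two further consequences. First, take any family with logarithmic stochastic regret that is not tuned to $\alpha$, such as Tsallis-INF (Zimmert and Seldin, 2021). For each $\beta<1$, it fails to be $(\mathrm{CVaR}_{1-\alpha},\beta)$-robust once the constant $\alpha$ is small enough.

Second, choosing $\alpha=T^{-\xi}$ and $B=T^{1-\xi}$ for small $\xi>0$ recovers the obstruction of Auer and Chiang (2016): logarithmic stochastic regret forces $\mathbb E[R_T^+]=T^{1-o(1)}$ on some tables. Theorem 4 therefore cannot be proved by integrating a tail bound that is the same for all tables.

### 3.4. Other Coherent Risk Measures

The same algorithm settles the question for every risk measure. Define

$$\chi(\rho)=\inf\big\{r\ge1:\ \psi(u)\le e\,u^{1/r}\text{ for all }u\in(0,1]\big\},\qquad\inf\emptyset=\infty .$$

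**Theorem 7** *For every Bernoulli instance there are constants $0<C_1\le C_2<\infty$ such that, for every risk measure $\rho$ and every $\beta\in[1/2,1)$,*

$$C_1(1-\beta)\,\chi(\rho)\le A_\beta(\rho,\boldsymbol\nu)\le C_2\,\chi(\rho).$$

*In particular, robustness is compatible with logarithmic stochastic regret if and only if $\psi(u)=O(u^\gamma)$ for some $\gamma>0$.*

**Proof** Write $\chi=\chi(\rho)$.

**Step I: the upper bound**

Suppose that $\chi<\infty$. Take $\varepsilon=1/10$, $\alpha=e^{-10\chi}$, $\delta=\alpha T^{-\chi}$, and $B$ as in Corollary 6. Then $\psi(p^n)\le e^{1-10n}\le5000^{-n}$ and $T\psi(\delta)\le e$, so (6) holds. Since $L/\log T\to\chi$, Theorems 2 and 4 give the upper bound.

**Step II: hiding an abrupt improvement**

Consider a robust family with $\limsup_T\mathbb E[\overline R_T]/\log T<A<\infty$. Fix a suboptimal arm $k$, and set

$$\zeta=\frac{1-\mu_*}8,\qquad\bar\mu=\mu_*+4\zeta,\qquad a=\frac{2A\,\mathrm{kl}(\mu_k,\bar\mu)}{(1-\beta)\Delta_k}.$$

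Fix an integer $n\ge1/\zeta$. The range from $T^{(1+\beta)/2}$ to $T$ contains $\big(\frac{1-\beta}2+o(1)\big)\frac{\log T}{\log n}$ disjoint intervals $(s,ns]$ with $s$ an integer. For large $T$, the expected number of pulls of $k$ in one of them is at most $a\log n/\mathrm{kl}(\mu_k,\bar\mu)$. Fix that interval.

Let $\omega_t$ be independent and uniform on $[0,1]$. For $t\le ns$, set $g_{t,i}=\mathbb I\{\omega_t\le\mu_i\}$, except that $g_{t,k}=\mathbb I\{\omega_t\le\bar\mu\}$ for $s<t\le ns$. All later gains are zero. Arm $k$ has the largest gain in every round after $s$, so $R_T\ge-s$ surely.

Let $\mathbb P'$ denote the game on this random table. The player sees one gain per round, so the relative entropy of the first $ns$ rounds under $\mathbb P_{\boldsymbol\nu}$ with respect to $\mathbb P'$ is at most $a\log n$.

The event $E=\{\sum_{t\le ns}g_{t,a_t}\le(\mu_*+\zeta)ns\}$ has $\mathbb P_{\boldsymbol\nu}(E)=1-o(1)$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) gives

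$$\mathbb P_{\boldsymbol\nu}(E^c)+\mathbb P'(E)\ge\tfrac12n^{-a}.$$

Under $\mathbb P'$, arm $k$ has expected total gain at least $\bar\mu(n-1)s\ge(\mu_*+3\zeta)ns$. Its total gain thus exceeds $(\mu_*+2\zeta)ns$ with probability $1-o(1)$. Hence $\mathbb P'\{R_T\ge\zeta ns\}\ge n^{-a}/4$ for large $T$.

The same inequality holds on some fixed realization of the table. On that table,

$$T^{\beta+o(1)}\ge\rho(R_T)\ge s\big(\zeta n\,\psi(n^{-a}/4)-1\big).$$

Since $s\ge T^{(1+\beta)/2}$, letting $T\to\infty$ shows that

$$\psi(n^{-a}/4)\le\frac1{\zeta n}\qquad\text{for all integers }n\ge1/\zeta. \tag{14}$$

**Step III: bounding $\chi$**

As $\psi(u)\ge u$, inequality (14) forces $a\ge1$. Given $u\in(0,1]$, put $n=\lfloor(4u)^{-1/a}\rfloor$. If $n\ge1/\zeta$, then (14) gives $\psi(u)\le(8/\zeta)u^{1/a}$. Otherwise the right side is at least $1$, so the same bound holds.

Let $b=\log(8/\zeta)\ge1$. Since $\psi\le1$, we get $\psi(u)\le\psi(u)^{1/b}\le e\,u^{1/(ab)}$. Thus $\chi\le ab$, and substituting the definition of $a$ gives the lower bound. ■

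## 4. Examples

We evaluate the results analytically in two scenarios. We report no simulations.

### 4.1. Scenario 1: Bandit with Small Gaps

Pinsker's inequality gives $\Lambda(\theta,x)\ge8(x-\theta)$. Hence $J(\theta,x)\ge4(x-\theta)^2$ and $\mathcal C(\boldsymbol\nu)\le\sum_{k:\Delta_k>0}1/(4\Delta_k)$.

As $y\to0$ we have $\varphi(y)\sim\theta(1-\theta)y^2/2$, so

$$J(\theta,x)\sim\frac{(x-\theta)^2}{\theta(1-\theta)}\sim2\,\mathrm{kl}(\theta,x)\qquad\text{as }x\downarrow\theta .$$

For small gaps, $\mathcal C(\boldsymbol\nu)$ is thus about half of the constant of Lai and Robbins (1985). With $\beta=1/2$ and $\alpha\to0$, the optimal leading factor is about $\frac14\log\frac1\alpha$ times the Lai–Robbins constant.

### 4.2. Scenario 2: CVaR and EVaR

For CVaR, checking the definition of $\chi$ at $u=\alpha$ gives $\chi=\max\{1,\log(1/\alpha)\}$. For fixed $\boldsymbol\nu$ and $\beta$, the optimal leading factor is therefore of order $\log(e/\alpha)$ over the whole range $\alpha\in(0,1]$.

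For EVaR with $\alpha<1$, the inequality $1-u+ue^\lambda\ge\max\{1,ue^\lambda\}$ gives

$$\psi(u)\ge\frac{\log(1/\alpha)}{\log(1/u)}\qquad\text{for }u\le\alpha .$$

So $\chi=\infty$, and no EVaR-robust family has logarithmic stochastic regret, even in expectation. Tan and Weng (2022) obtain their non-stochastic CVaR bounds by passing to EVaR. For an algorithm that must serve in both settings, no such bound on the EVaR of the regret is possible.

## 5. Conclusion

One algorithm can have logarithmic CVaR-regret in stochastic bandits and nearly square-root CVaR-regret in non-stochastic bandits. Risk aversion then multiplies the leading stochastic term by a factor of order $\log(e/\alpha)$, with a sharp coefficient given by $J$. For a general law-invariant coherent risk measure, $\chi(\rho)$ takes the place of this factor.

The coefficient is exact only for Bernoulli arms and as $\alpha\to0$. At a fixed level, our bounds match up to instance-dependent constants, which we have not optimized. The algorithm needs the horizon, its stochastic guarantee needs a unique best arm, and its non-stochastic bound has $\log(KT/\alpha)$ where Exp3-IX has $\log(K/\alpha)$. We leave the removal of these restrictions open.
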